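\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem*{kquestion}{Key Question}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Short Proof of Linear Convergence for\\ Fractional Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fractional Q-Learning (FQL) minimizes a ratio of expected costs, such as the age of information, by running Dinkelbach's iteration on approximate Q-functions. The main theorem of Jin, Tang, Zhang, and Wang states that, under a relative tolerance $\alpha\in(0,1)$, FQL converges linearly, with error ratios that lie in $(0,1)$ and tend to $\alpha$. We derive linear convergence from one two-sided inequality, with no induction and no comparison of quotients. The printed statement needs two corrections. First, the estimated denominators must be positive and bounded, a condition that we show to be necessary and sufficient. Second, the assertion that the limit equals $\alpha$ is false. For asymptotically consistent estimates, the same inequality bounds the upper limit by $\alpha/(1+\alpha)$, and this bound is attained.
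\end{abstract}

\section{Introduction}

\subsection{Background and Motivations}

Real-time applications of mobile edge computing depend on fresh computational results. Freshness is measured by the age of information (AoI), whose time average is an expected area divided by an expected duration. Ordinary reinforcement learning (RL) minimizes a single expected sum, so it does not directly handle such an objective.

\citet{jin2023} addressed this difficulty with FQL. An inner loop approximates the Q-function of an ordinary Markov decision process (MDP) that depends on a coefficient $\gamma_i$. An outer loop moves $\gamma_i$ toward the optimal ratio $\gamma^*$. Their Theorem~1 asserts that, if each inner loop meets a relative tolerance $\alpha\in(0,1)$, then
\begin{equation}\label{eq:claim}
r_i\triangleq\frac{\gamma_{i+1}-\gamma^*}{\gamma_i-\gamma^*}\in(0,1)\ \text{ for all } i,
\qquad\text{and}\qquad \lim_{i\to\infty}r_i=\alpha .
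\end{equation}
Their argument expands a difference of two quotients, orders the denominators, and propagates a sign by induction.

The equality in \eqref{eq:claim} cannot be proved. A run that meets tolerance $\alpha$ also meets every larger tolerance, while its ratios have at most one limit. The meaningful content of the theorem is therefore monotone linear convergence, together with an upper bound $\alpha$ on the asymptotic factor. This leads to the following question.

\begin{kquestion}
Can linear convergence and the correct asymptotic factor be read directly from the stopping condition of FQL?
\end{kquestion}

\subsection{Solution Approach and Contributions}

We rewrite the stopping condition as a two-sided bound on the optimal value of the inner problem. One side says that $\gamma_i$ lies above $\gamma^*$. The other says that the next step removes a fixed fraction of the gap. Our contributions are the following.
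\begin{itemize}
\item \emph{Short Convergence Proof:} We prove that all $r_i$ lie in $(0,1)$ and stay away from $1$, for every $\alpha\in(0,1)$. We assume that the estimated denominators are positive and bounded. This assumption follows from \eqref{eq:claim}, so it excludes no run on which the original conclusion holds.
\item \emph{Sharp Asymptotic Factor:} If the estimates approach the values of actual policies, a second use of the same bound gives $\limsup_i r_i\le\alpha/(1+\alpha)<\alpha$.
\item \emph{Exact Examples:} A one-state MDP attains this factor. It also shows that $\lim_i r_i$ need not exist, and that neither assumption can be dropped.
\end{itemize}

\section{Literature Review}

\textbf{Fractional Programming}: The outer iteration is due to \citet{dinkelbach1967}. \citet{schaible1976} proved its superlinear convergence. The device of testing the current subproblem at an optimal solution of the ratio problem comes from this classical analysis, and our bound \eqref{eq:rate} is an inexact version of Schaible's estimate. Accelerated variants and minimax rates appear in \citet{chen2025} and \citet{wang2026}. \emph{These results concern exactly solved subproblems.}

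\textbf{Inexact Newton Methods}: Dinkelbach's iteration is a Newton method, and the principle that a relative tolerance yields a linear rate goes back to \citet{dembo1982}. Related tolerances are used by \citet{zhong2014} for mixed-integer fractional programs and by \citet{aravkin2019} for convex root finding. \citet{orzan2023} study Dinkelbach's iteration with approximate minimizers. \emph{In FQL, the estimated numerator and denominator need not come from a feasible solution or define a valid affine bound.}

\textbf{RL with Fractional Objectives}: The closest work is \citet{jin2023}, from which we take the model, the algorithm, and the stopping condition. An extended version \citep{jin2024} also reports a linear rate and treats several agents. Our comparison of proofs is with Appendix~A of the former paper only. \emph{That appendix derives an upper bound on $r_i$, but no matching lower bound.}

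\section{System Model}

The convergence theorem concerns a general MDP and uses no feature of edge computing.

\begin{definition}[Fractional MDP]
A fractional MDP consists of finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel, two costs $c_N,c_D:\mathcal S\times\mathcal A\to\mathbb R$, and a discount factor $\delta\in(0,1)$.
\end{definition}

Fix an initial state $s_0$. For a policy $\pi$, possibly randomized and history-dependent, let $N^\pi$ and $D^\pi$ be the expected discounted sums of $c_N$ and $c_D$ from $s_0$. As usual in fractional programming, we require $D^\pi>0$ for all $\pi$. In the AoI problem, $c_D$ is a positive duration. The goal is to find
\[
\gamma^*\triangleq\inf_\pi N^\pi/D^\pi .
\]

We use one textbook fact: a finite discounted MDP has a deterministic stationary policy that is optimal among all policies from every state \citep[Section~6.2]{puterman2014}. Applied to the costs $\pm c_D$, it gives constants with
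\[
0<D_{\min}\le D^\pi\le D_{\max}\qquad\text{for all }\pi .
\]
It also shows that $\gamma^*$ is attained. Indeed, let $\gamma'$ be the least ratio among the finitely many deterministic stationary policies. The cost $c_N-\gamma'c_D$ has optimal value $0$ at $s_0$, so no policy has a ratio below $\gamma'$. We fix a policy $\pi^*$ with ratio $\gamma^*$ and write $D^*\triangleq D^{\pi^*}$.

\section{Fractional RL Framework}

We first recall the reformulation and the algorithm, and then state the convergence results.

\subsection{Dinkelbach's Reformulation}

Let $Q^*_\gamma(s,a)$ be the least expected discounted sum of $c_N-\gamma c_D$ from state $s$ when the first action is $a$. Conditioning on the first action gives
\begin{equation}\label{eq:G}
G(\gamma)\triangleq\sup_\pi\,(\gamma D^\pi-N^\pi)=-\min_a Q^*_\gamma(s_0,a).
\end{equation}

\subsection{Fractional Q-Learning Algorithm}

Starting from $\gamma_1$, episode $i=1,2,\dots$ has two stages.\footnote{\citet{jin2023} print $\arg\max$ in the definition of $a_i$. Since $Q_i$ is a cost to be minimized, we read this as $\arg\min$. The norm is the usual supremum norm, $\norm{f}=\max_{s,a}|f(s,a)|$.}
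\begin{itemize}
\item \emph{Inner loop}: An arbitrary procedure returns tables $N_i$, $D_i$, and $Q_i=N_i-\gamma_iD_i$ on $\mathcal S\times\mathcal A$. With $a_i\in\arg\min_aQ_i(s_0,a)$, the tables must meet the stopping condition
\begin{equation}\label{eq:stop}
\norm{Q^*_{\gamma_i}-Q_i}\le\epsilon_i<-\alpha\,Q_i(s_0,a_i).
\end{equation}
\item \emph{Outer loop}: With $n_i\triangleq N_i(s_0,a_i)$ and $d_i\triangleq D_i(s_0,a_i)\ne0$, the next coefficient is
\[
\gamma_{i+1}=n_i/d_i .
\]
\end{itemize}

Condition \eqref{eq:stop} controls $Q_i$, but says nothing about how $Q_i$ is split into $N_i$ and $D_i$. Two properties of this split matter.

\begin{definition}
A run has \emph{bounded denominators} if $0<d_i\le\bar d$ for some constant $\bar d$ and all $i$. It is \emph{consistent} if there are policies $\pi_i$ with $n_i-N^{\pi_i}\to0$ and $d_i-D^{\pi_i}\to0$.
\end{definition}

Consistency requires no optimality of $\pi_i$ and no rate of decay of the errors. Both properties hold when $(n_i,d_i)$ is obtained by exact evaluation of a policy. If $c_D>0$, denominators are also bounded under the usual updates
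\[
D(s,a)\leftarrow(1-\eta)D(s,a)+\eta\bigl(c_D(s,a)+\delta D(s',a')\bigr),\qquad \eta\in[0,1],
\]
provided that the entries start between $\min c_D/(1-\delta)$ and $\max c_D/(1-\delta)$, because the updates preserve this interval.

\subsection{Convergence Analysis}

\begin{theorem}[Linear Convergence of FQL]\label{thm:main}
Let $\alpha\in(0,1)$. Suppose that a run satisfies \eqref{eq:stop} for all $i\ge1$ and has bounded denominators.
\begin{enumerate}
\item[(a)] For every $i$, we have $\gamma_i>\gamma^*$ and
\begin{equation}\label{eq:rate}
0<r_i<1-\frac{D^*}{(1+\alpha)d_i}\le1-\frac{D^*}{(1+\alpha)\bar d}<1 .
\end{equation}
In particular, $\gamma_i$ decreases to $\gamma^*$ at least linearly.
\item[(b)] If the run is also consistent, then
\[
\limsup_{i\to\infty}r_i\le\frac{\alpha}{1+\alpha}<\alpha .
\]
\end{enumerate}
\end{theorem}

Appendix~A contains the complete proof. It needs no induction because the stopping condition of episode $i$ already certifies that $\gamma_i>\gamma^*$. It needs no comparison of quotients, and no ordering of $d_i$ and $D^*$, because it bounds the length of the step directly.

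The shorter argument also gives a better constant. \citet{jin2023} arrive at the factor $1+\alpha-D^*/d_i$, which is below $1$ only when $\alpha<D^*/d_i$. The first bound in \eqref{eq:rate} is their factor divided by $1+\alpha$, and is always below $1$.

If \eqref{eq:stop} holds only for $i\le E$, the proof gives the upper bounds in \eqref{eq:rate} for $i\le E$ and gives $r_i>0$ for $i<E$. The last ratio need not be positive, since an exact step can land on $\gamma^*$.

The next result, proved in Appendix~B, shows that the assumption of part~(a) is the weakest possible.

\begin{proposition}[Necessity of Bounded Denominators]\label{prop:nec}
If a run satisfies \eqref{eq:stop} for all $i$ and $\sup_ir_i<1$, then it has bounded denominators. In particular, \eqref{eq:stop} and \eqref{eq:claim} together imply bounded denominators.
\end{proposition}

Combined with Theorem~\ref{thm:main}(b), this shows that \eqref{eq:claim} fails on \emph{every} consistent run that satisfies \eqref{eq:stop}.

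\section{Performance Evaluation}

We test the bounds on an instance that can be computed exactly. There is one state, which we omit from the notation. Let $\mathcal A=\{0,1\}$, $\delta=1/2$, $c_N(a)=a$, and $c_D(a)=1/2$. Then $D^\pi=1$ for all $\pi$, $\gamma^*=0$, and $Q^*_\gamma(a)=a-\gamma$. All runs start at $\gamma_1=1$.

\textbf{Asymptotic Factor}: Choose any numbers $\rho_i\in(0,\alpha/(1+\alpha))$. In episode $i$, return the exact tables of the stationary policy that plays action $1$ with probability $\rho_i\gamma_i$:
\[
N_i(a)=a+\rho_i\gamma_i,\qquad D_i(a)=1 .
\]
Then $a_i=0$ and $\gamma_{i+1}=\rho_i\gamma_i\in(0,1)$, so $r_i=\rho_i$. With $\epsilon_i=\rho_i\gamma_i$, condition \eqref{eq:stop} reads $\rho_i<\alpha(1-\rho_i)$, which holds. The run is consistent, because $(n_i,d_i)$ is the value of playing $0$ once and then following the stated policy.

Thus \emph{every sequence in $(0,\alpha/(1+\alpha))$ occurs as the sequence of error ratios.} Letting $\rho_i\to\alpha/(1+\alpha)$ attains the bound of Theorem~\ref{thm:main}(b). Alternating between two values gives ratios with no limit. Taking $\alpha=1/2$ and $\rho_i=1/4$ gives $\gamma_i=4^{1-i}$, an explicit counterexample to \eqref{eq:claim}.

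\textbf{Denominator Estimates}: Now choose any numbers $d_i>1$ and return
\[
D_i(a)=d_i,\qquad N_i(a)=a-\gamma_i+\gamma_id_i .
\]
Then $Q_i=Q^*_{\gamma_i}$, $a_i=0$, and $\gamma_{i+1}=(1-1/d_i)\gamma_i>0$. Hence \eqref{eq:stop} holds with $\epsilon_i=0$ for every $\alpha$. For $d_i=(i+1)^2$,
\[
\gamma_i\to\prod_{k\ge2}(1-k^{-2})=\tfrac12\ne\gamma^*,
\]
so the stopping condition alone does not imply convergence to $\gamma^*$. For constant $d_i=d$, the ratio $r_i=1-1/d$ can be any number in $(0,1)$. Without consistency, therefore, even $\limsup_ir_i\le\alpha$ can fail. These two runs are unchanged if action $1$ is deleted, so they do not depend on reading $\arg\max$ as $\arg\min$.

\section{Conclusion}

Linear convergence of FQL follows from the two sides of its stopping condition. Under that condition, the error ratios lie in $(0,1)$ and stay away from $1$ exactly when the estimated denominators are positive and bounded. The originally stated limit $\alpha$ is incorrect, and for consistent runs its sharp replacement is the upper bound $\alpha/(1+\alpha)$. Our results concern the outer loop. We make no claim about the number of samples that an inner loop needs to meet \eqref{eq:stop}.

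\section*{Appendix A: Proof of Theorem \ref{thm:main}}

Put $g_i\triangleq-Q_i(s_0,a_i)=d_i(\gamma_i-\gamma_{i+1})$. The minima over $a$ of $Q_i(s_0,a)$ and $Q^*_{\gamma_i}(s_0,a)$ differ by at most $\epsilon_i$. Hence \eqref{eq:G} and \eqref{eq:stop} give $|G(\gamma_i)-g_i|<\alpha g_i$, that is,
\begin{equation}\label{eq:key}
0<(1-\alpha)g_i<G(\gamma_i)<(1+\alpha)g_i .
\end{equation}

\textbf{Part (a).} Since $G(\gamma_i)>0$, some policy has a ratio below $\gamma_i$. So $\gamma_i>\gamma^*$ for every $i$, and therefore $r_i>0$. Testing the supremum in \eqref{eq:G} at $\pi^*$ gives
\begin{equation}\label{eq:step}
D^*(\gamma_i-\gamma^*)\le G(\gamma_i)<(1+\alpha)\,d_i\,(\gamma_i-\gamma_{i+1}).
\end{equation}
As $\gamma_i-\gamma_{i+1}=(1-r_i)(\gamma_i-\gamma^*)$, dividing by $(1+\alpha)d_i(\gamma_i-\gamma^*)>0$ yields \eqref{eq:rate}.

\textbf{Part (b).} Let $L\triangleq\limsup_jd_j$. Consistency and boundedness give $D_{\min}\le L\le\bar d$. Take a subsequence on which $d_j\to L$. On it, $n_j=\gamma_{j+1}d_j\to\gamma^*L$ by part~(a), so $(N^{\pi_j},D^{\pi_j})\to(\gamma^*L,L)$. For fixed $i$, passing to this limit in $\gamma_iD^{\pi_j}-N^{\pi_j}\le G(\gamma_i)$ shows that \eqref{eq:step} holds with $L$ in place of $D^*$. Therefore
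\[
\limsup_{i\to\infty}r_i\le\limsup_{i\to\infty}\Bigl(1-\frac{L}{(1+\alpha)d_i}\Bigr)=1-\frac1{1+\alpha}=\frac{\alpha}{1+\alpha}.\tag*{$\square$}
\]

\section*{Appendix B: Proof of Proposition \ref{prop:nec}}

Inequality \eqref{eq:key} and its consequence $\gamma_i>\gamma^*$ use only \eqref{eq:stop}. Every policy has $N^\pi\ge\gamma^*D^\pi$, so $G(\gamma_i)\le D_{\max}(\gamma_i-\gamma^*)$. Substituting $g_i=d_i(1-r_i)(\gamma_i-\gamma^*)$ into the left side of \eqref{eq:key} gives
\[
0<(1-\alpha)\,d_i\,(1-r_i)<D_{\max}.
\]
If $\bar r\triangleq\sup_ir_i<1$, it follows that $0<d_i<D_{\max}/\bigl((1-\alpha)(1-\bar r)\bigr)$ for all $i$. Finally, a sequence in $(0,1)$ with limit $\alpha<1$ has supremum below $1$, so \eqref{eq:claim} implies $\bar r<1$. \hfill$\square$

\end{document}
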